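# On the Exact Rate at Which Lookahead Approaches Offline Power Control for Energy Harvesting Communications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an energy harvesting transmitter with a battery of size $B$, non-degenerate i.i.d. energy arrivals, and a lookahead window of $w$ slots. The reward is smooth, increasing and strongly concave, as is the Gaussian channel capacity. Let $\Delta_w$ be the gap between the offline throughput and the best throughput with this window. We show that $\Delta_w^{1/w}$ converges to a random-walk survival rate $\rho<1$ that does not depend on the reward. This holds for every arrival distribution and all but countably many $B$, and for every $B$ if the arrivals take finitely many values. If the arrivals have a bounded density that is positive on an interval and zero elsewhere, we determine $\Delta_w$ up to a factor $1+o(1)$. We also give a policy that attains this gap with $O(w)$ operations per slot, whereas receding-horizon control has the same exponent but a strictly larger constant. For exponential arrivals, $\Delta_w\sim Cw^{-5/2}\rho^w$. For arrivals uniform on $[0,B]$, the same law holds with $\rho=4/7$.

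## I. Introduction

A transmitter powered by harvested energy faces two opposite risks. Spending too fast leaves it with an empty battery, and spending too slowly makes the battery overflow. How well these risks can be balanced depends on what the transmitter knows about future arrivals.

In the offline model, all arrivals are known in advance. The optimal schedule keeps the power constant except when the battery is empty or full [2], [3]. In the online model, only past and present arrivals are known. The Bernoulli case has been solved, and it leads to near-optimal [4] and maximin optimal [5] policies for other distributions.

Zibaeenejad, Yang and Chen [1] connected the two models by revealing the next $w$ arrivals to the transmitter. They solved the Bernoulli case and found numerically that a short window can recover almost all of the offline throughput. For general i.i.d. arrivals they gave a Bellman equation on a $(w+1)$-dimensional state space, together with simulations of heuristic policies. More recent work [6] develops approximate policies for one-step lookahead. These works leave two questions open for general arrivals: how much throughput does a finite window lose, and which policy makes this loss smallest?

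We answer both questions for fixed $B$ and $w\to\infty$.

1. Theorem 2 identifies the exponential rate of the loss. It is the decay rate of the probability that some constant power keeps the battery away from both of its limits throughout the window. The result covers every non-degenerate distribution, outside at most countably many battery sizes.
2. Under a density condition, Theorem 3 gives the loss up to a factor $1+o(1)$ in terms of a one-dimensional eigenvalue problem.
3. Under the same condition, an asymptotically optimal policy mixes the smallest and largest offline actions compatible with the window. The weight is a gambler's-ruin probability. We also obtain the exact penalty for using any other continuous weight, which includes the receding-horizon policy simulated in [1].

Several related ideas should be credited. Bracketing the optimal first action between two extreme solutions is familiar from offline scheduling [3] and from forecast horizons for storage [7], [8]. Exponential gains from prediction are known in linear-quadratic control [9]. For online batching they were recently proved with upper and lower bounds that match up to constants in the exponent [10]. Our accounting of losses is an average-reward form of the compensated coupling of [11]. The link between regret and uncertainty about hindsight marginal values appears in [12], and averaging over hindsight solutions is applied to storage in [13]. The offline solution for Brownian input is analyzed one slope level at a time in [14]. To our knowledge, neither the exponent nor the prefactor was previously known for the model of [1] beyond Bernoulli arrivals.

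Section II defines the problem, and Section III solves a pathwise Bellman equation. The main results are stated in Section IV and derived in Section V, with proofs in the appendices. Section VI evaluates them for uniform and exponential arrivals. Section VII concludes.

*Notation:* $x^+=\max\{x,0\}$, and $u_w\sim v_w$ means $u_w/v_w\to1$. The letters $c$ and $C$ denote positive constants that do not depend on $w$ or on time.

## II. Problem Definitions

The arrivals $E_1,E_2,\ldots$ are nonnegative and i.i.d. Energy above $B$ cannot be stored, so we replace $E_t$ by $\min\{E_t,B\}$. We assume throughout that this clipped arrival is not almost surely constant. The battery level $B_t$ and the action $A_t$ satisfy

$$B_1=B,\qquad 0\le A_t\le B_t,\qquad B_{t+1}=\min\{B_t-A_t+E_{t+1},B\}.\tag{1}$$

The reward $\mathcal R\in C^2[0,B]$ satisfies $\mathcal R'>0$ and

$$0<\kappa_0\le\kappa(a)\triangleq-\mathcal R''(a)\le\kappa_1 .$$

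The main example is $\mathcal R(a)=\frac12\log(1+\gamma a)$.

**Definition 1.** A policy $\pi$ has window $w$ if each $A_t$ is measurable with respect to $\mathcal F_{t+w}=\sigma(E_1,\ldots,E_{t+w})$. Its throughput is

$$\Gamma^\pi=\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,\mathcal R(A_t).$$

Let $\Gamma_w$ be the supremum over such policies, with $w=\infty$ denoting the offline model. The throughput gaps are

$$\Delta_w=\Gamma_\infty-\Gamma_w,\qquad \Delta^\pi=\Gamma_\infty-\Gamma^\pi .$$

We take $w\ge1$ and write $\mathbf E^t=(E_{t+1},E_{t+2},\ldots)$. For a sequence $\mathbf e=(e_1,e_2,\ldots)$ in $[0,B]$, we write $\mathbf e'=(e_2,e_3,\ldots)$ and $s_k=e_1+\cdots+e_k$.

## III. A Pathwise Bellman Equation and Bracket Policies

For $\lambda\in(0,B)$, the *$\lambda$-walk* from $b\in[0,B]$ is

$$y_k=b+s_k-k\lambda,\qquad k\ge0.\tag{2}$$

It describes the battery under constant power $\lambda$. The walk *exits* at the first step $k$ at which either $y_k\le\lambda$ (it exits *dry*), or $k\ge1$ and $y_k\ge B$ (it exits *full*). It *survives* $n$ steps if it does not exit at steps $0,\ldots,n$.

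Put $u_k=(b+s_k)/(k+1)$ and $l_k=(b+s_k-B)/k$. Then $y_k\le\lambda$ means $\lambda\ge u_k$, and $y_k\ge B$ means $\lambda\le l_k$. Define

$$\begin{aligned}a_n^+(b;\mathbf e)&=\min_{0\le k\le n}\max\{u_k,l_1,\ldots,l_{k-1}\},\\ a_n^-(b;\mathbf e)&=\max_{1\le k\le n}\big(\min\{l_k,u_0,\ldots,u_{k-1}\}\big)^+,\end{aligned}\tag{3}$$

with $a_0^-=0$. The walk exits full by step $n$ if $\lambda<a_n^-$, and exits dry by step $n$ if $\lambda>a_n^+$. It survives $n$ steps if $a_n^-<\lambda<a_n^+$.

We call $[a_n^-,a_n^+]$ the *bracket* of order $n$. Its endpoints are nondecreasing and 1-Lipschitz in $b$, and can be computed in $O(n)$ operations. Comparing two surviving walks at step $n$ gives the first of the following relations, and (3) gives the second:

$$a_n^+-a_n^-\le\frac B{n+1},\qquad [a_n^-,a_n^+]\subset J\triangleq[(b+e_1-B)^+,\,b]\quad(n\ge1).\tag{4}$$

Actions in $J$ are feasible and cause no overflow. The brackets are nested, so they shrink to a point $a(b;\mathbf e)=a^\pm_\infty(b;\mathbf e)$.

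**Lemma 1.** Let $1\le n\le\infty$, $x\in J$ and $b'=b-x+e_1$.

(i) If $a_n^-(b;\mathbf e)\le x<b$, then $a_{n-1}^-(b';\mathbf e')\le x$.

(ii) If $x\le a_n^+(b;\mathbf e)$ and $b'<B$, then $a_{n-1}^+(b';\mathbf e')\ge x$.

Define

$$\mathcal H(b;\mathbf e)=\int_0^b\mathcal R'(a(v;\mathbf e))\,dv,\qquad \mathcal Q(x)=\mathcal R(x)+\mathcal H(\min\{b-x+e_1,B\};\mathbf e').$$

**Theorem 1.** For every $b$ and $\mathbf e$, the action $a=a(b;\mathbf e)$ maximizes $\mathcal Q$ on $[0,b]$, and

$$\mathcal Q(a)=\mathcal G(\mathbf e)+\mathcal H(b;\mathbf e),\qquad \mathcal G(\mathbf e)\triangleq\mathcal R(0)+\mathcal H(e_1;\mathbf e').\tag{5}$$

Let $\ell_t=\mathcal Q(a)-\mathcal Q(A_t)\ge0$, evaluated at $(b,\mathbf e)=(B_t,\mathbf E^t)$. Since $\mathcal H$ is bounded, (5) telescopes to

$$\sum_{t\le T}\mathcal R(A_t)=\sum_{t\le T}\mathcal G(\mathbf E^t)-\sum_{t\le T}\ell_t+O(1).\tag{6}$$

Hence $A_t^*=a(B_t^*;\mathbf E^t)$, with battery level $B^*_t$, is an optimal offline policy. Moreover, $\Delta^\pi=\limsup_T T^{-1}\sum_{t\le T}\mathbb E\ell_t$ for every policy.

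**Definition 2.** A *bracket policy* is a policy with window $w$ that always chooses $A_t\in[a_w^-(B_t;\mathbf E^t),\,a_w^+(B_t;\mathbf E^t)]$. We denote the width of this interval by $\delta_t$.

The choice $A_t=a_w^+$ is the *receding-horizon policy*, called $\overline\omega_w$ in [1]. It plays the first action of the optimal offline schedule for the visible slots (see Appendix A).

With $S_k=E_1+\cdots+E_k$, define

$$p_n(B)=\mathbb P\Big\{\exists\lambda\ge0:\ \lambda+\max_{0\le k\le n}(S_k-k\lambda)-\min_{0\le k\le n}(S_k-k\lambda)<B\Big\}.\tag{7}$$

This event occurs whenever some walk survives $n$ steps from some initial level.

**Proposition 1.** Under a bracket policy $\pi$, every arrival sequence satisfies $\ell_t\le\frac{\kappa_1B^2}{w(w+1)}1\{\delta_t>0\}$. Consequently,

$$\Delta_w\le\Delta^\pi\le\frac{\kappa_1B^2}{w(w+1)}\,p_w(B).\tag{8}$$

## IV. Throughput Gap for General I.I.D. Energy Arrivals

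Independence gives $p_{n+n'}\le p_np_{n'}$, so the limit

$$\rho(B)\triangleq\lim_{n\to\infty}p_n(B)^{1/n}=\inf_n p_n(B)^{1/n}$$

exists. The event in (7) forces $E_k<B$ for all $k\le n$, so clipping does not affect it. For a fixed arrival distribution, $\rho(\cdot)$ is therefore nondecreasing. Let $\rho(B-)$ be its left limit.

The sharper results use the following condition.

**Condition (D).** On $[0,B)$, the arrival distribution has a bounded density $f$. The density is positive almost everywhere on a nonempty interval $(\underline e,\overline e)\subset[0,B]$ and zero elsewhere on $\mathbb R$. Any remaining mass is at $B$.

**Theorem 2.** We have $\rho(B)<1$. For any bracket policies $\pi_w$ with window $w$,

$$\rho(B-)\le\liminf_{w\to\infty}\Delta_w^{1/w}\le\limsup_{w\to\infty}(\Delta^{\pi_w})^{1/w}\le\rho(B).\tag{9}$$

Thus $\Delta_w^{1/w}$ and $(\Delta^{\pi_w})^{1/w}$ both converge to $\rho(B)$ for all but countably many $B$. They also do so for every $B$ at which the clipped arrival takes finitely many values or satisfies (D).

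For Bernoulli arrivals with $\mathbb P\{E=B\}=p$, we get $\rho(B)=1-p$.

Now assume (D). On bounded Borel functions, define

$$K_\lambda g(y)=\int_\lambda^Bf(y'-y+\lambda)\,g(y')\,dy',\qquad y\in\mathbb R.\tag{10}$$

This is the transition operator of the $\lambda$-walk killed at its exit. Its spectral radius $\rho_\lambda$ is continuous in $\lambda$ and is positive exactly on $(\underline e,\overline e)$. Fix a compact interval $\Lambda\subset(\underline e,\overline e)$ whose interior contains all maximizers of $\rho_\lambda$. We need three objects, whose properties are verified in Appendix B.

- For $\lambda\in\Lambda$, let $\varphi_\lambda$ be the eigenfunction for $\rho_\lambda$ that is positive on $[\lambda,B]$, normalized by $\varphi_\lambda(\lambda)=1$. Let $\nu_\lambda(y)=\varphi_\lambda(\lambda+B-y)/\varphi_\lambda(B)$.
- Let $q(\lambda,y)$ be the probability that the $\lambda$-walk from $y>\lambda$ exits full. It extends continuously to the triangle $\mathcal T=\{0\le\lambda\le y\le B\}$.
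- For $\lambda\in\Lambda$, let $\mu_\lambda$ be the stationary law of the battery under the policy $\min\{\lambda,b\}$, that is, of the chain

$$Z_1^\lambda=B,\qquad Z_{t+1}^\lambda=\min\{(Z_t^\lambda-\lambda)^++E_{t+1},B\}.$$

For a continuous function $g$ on $\mathcal T$, put

$$\begin{aligned}c_\lambda[g]&=2\kappa(\lambda)\int_{(\lambda,B]}\varphi_\lambda\,d\mu_\lambda\int_\lambda^B\nu_\lambda(y)\,g(\lambda,y)\,dy,\\ I_w[g]&=\frac1{w^2}\int_\Lambda c_\lambda[g]\,\rho_\lambda^w\,d\lambda .\end{aligned}\tag{11}$$

**Definition 3.** For a continuous weight $\theta:\mathcal T\to[0,1]$, the policy $\pi_\theta$ acts as follows in slot $t$. Compute $a_w^\pm$ from (3). If they coincide, spend their common value. Otherwise set

$$\bar\lambda=\frac{a_w^-+a_w^+}2,\qquad \bar y=B_t+\sum_{k=1}^wE_{t+k}-w\bar\lambda,$$

and spend

$$A_t=a_w^-+\theta(\bar\lambda,\bar y)\,(a_w^+-a_w^-).\tag{12}$$

The following is our main result.

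**Theorem 3.** Under (D), we have $\rho(B)=\max_\lambda\rho_\lambda$. As $w\to\infty$,

$$\Delta_w\sim I_w[q(1-q)],\qquad \Delta^{\pi_\theta}\sim I_w\big[q(1-q)+(\theta-q)^2\big].\tag{13}$$

In particular, $\Delta^{\pi_q}\sim\Delta_w$.

Suppose further that $\rho_\lambda$ has a unique maximizer $\lambda^*$, at which $\ln\rho_\lambda$ has second derivative $-\sigma<0$. Then

$$\Delta_w\sim c_{\lambda^*}[q(1-q)]\sqrt{\frac{2\pi}\sigma}\;w^{-5/2}\rho(B)^w.\tag{14}$$

*Remark 1.* The policy $\pi_q$ depends on neither the reward nor the channel gain. The arrival distribution enters only through $q$, which is a function of two variables and does not depend on $w$. Once $q$ is available, each slot requires $O(w)$ operations.

*Remark 2.* The receding-horizon policy has $\theta\equiv1$, so under (D) its gap is asymptotic to $I_w[1-q]$. For large $w$, its ratio to $\Delta_w$ is bounded, and is bounded away from 1.

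## V. A Two-Walk Approach for Characterizing the Gap

The offline action remains uncertain given the window only if a whole interval of constant powers survives the window. The loss is quadratic in the length of that interval, so it can be written as an integral over *pairs* of surviving walks. Two walks whose powers differ by $s/w^2$ survive together when one walk stays in a slowly narrowing strip. We first estimate this probability and then derive matching bounds on the gap.

### A. Survival Estimates

Assume (D) in this subsection. Put $\rho_*=\max_\lambda\rho_\lambda$ and

$$L=\lceil\ln^2w\rceil,\qquad\varepsilon=L/w^2,\qquad\eta=w^{-3/2}.$$

A quantity is *negligible* if it is $O(w^{-j}\rho_*^w)$ for every $j$. All estimates are for large $w$ and are uniform in $t>L$. Write

$$m_\lambda=\Big(\int_\lambda^B\nu_\lambda\varphi_\lambda\Big)^{-1},\qquad\langle g\rangle_\lambda=m_\lambda\int_\lambda^B\nu_\lambda g .$$

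**Lemma 2.** There is $\vartheta<1$ such that the walk (2) from any $y\in\mathbb R$ satisfies

$$\begin{aligned}&\mathbb E\big[g(y_n);\ E_k<B,\ \lambda+\alpha_k<y_k<B+\beta_k\ \ (1\le k\le n)\big]\\&\quad=\rho_\lambda^n\exp\Big\{m_\lambda\sum_k(\beta_k-\alpha_k)+o\Big(1+\sum_k(|\alpha_k|+|\beta_k|)\Big)\Big\}\,\langle g\rangle_\lambda\big(\varphi_\lambda(y)+O(\vartheta^n+w^{-2/3})\big).\end{aligned}$$

This holds as $w\to\infty$, uniformly in $y$, in $\lambda\in\Lambda$, in $n\le w$ and in $|\alpha_k|,|\beta_k|\le w^{-2/3}$. It is also uniform over $g$ with $\|g\|_\infty\le C$ and $\langle g\rangle_\lambda\ge c$.

Let $z_k$ be the $\lambda$-walk from $Z_t^\lambda$ driven by $\mathbf E^t$. For $0\le s\le L$, let $\mathcal S^\pm(\lambda,s)$ be the event that

$$\begin{aligned}&E_{t+k}<B\ \text{ and }\ z_k<B\pm\eta&&(1\le k\le w),\\&z_k>\lambda+(k+1)s/w^2\mp\eta&&(0\le k\le w).\end{aligned}$$

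Functions on $\mathcal T$ are extended in $y$ by their values at the endpoints $\lambda$ and $B$.

**Lemma 3.**

(a) For $n\le w$ and any starting point, the event $\{E_k<B,\ \lambda-3\eta<y_k<B+3\eta\ (1\le k\le n)\}$ has probability at most $C\rho_\lambda^n$ if $\lambda\in\Lambda$. Outside the interior of $\Lambda$, the bound is $C\bar\rho^{\,n}$ for a fixed $\bar\rho<\rho_*$.

(b) We have $p_w(B)\le w^{O(1)}\rho_*^w$ and $\rho(B)=\rho_*$. Each of the following events has negligible probability:

- some $\lambda\notin\Lambda$ survives $w-1$ steps from some $b$;
- for some $b$, the bracket of order $w-1$ is wider than $\varepsilon$.

(c) Let $g\ge q(1-q)$ be continuous on $\mathcal T$. Then $c_\lambda[g]$ is continuous and positive on $\Lambda$, $I_w[g]\ge cw^{-5}\rho_*^w$, and

$$\frac1{w^2}\int_\Lambda\int_0^L\kappa(\lambda)\,\mathbb E[g(\lambda,z_w);\mathcal S^\pm(\lambda,s)]\,ds\,d\lambda\sim I_w[g].\tag{15}$$

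### B. A Lower Bound

Let

$$\mathcal D(x,a)=\mathcal R(a)+\mathcal R'(a)(x-a)-\mathcal R(x)\ge\frac{\kappa_0}2(x-a)^2 .$$

The next lemma holds for every arrival distribution. It bounds the gap by the error in predicting the offline action. It also describes that action through the chains $Z^\lambda$, which depend only on past arrivals.

**Lemma 4.**

(a) Every policy satisfies $\Delta^\pi\ge\liminf_t\mathbb E\,\mathcal D(A_t,A_t^*)$.

(b) If $A_t^*>\lambda$, then the $\lambda$-walk from $Z_t^\lambda$ driven by $\mathbf E^t$ exits full. If $A_t^*<\lambda$, it exits dry.

**Proposition 2.**

(a) For every arrival distribution, $\liminf_w\Delta_w^{1/w}\ge\rho(B-)$.

(b) If the clipped arrival takes finitely many values, then $\rho(B-)=\rho(B)$.

(c) Under (D), $\Delta_w\ge(1-o(1))\,I_w[q(1-q)]$.

### C. An Upper Bound

The battery level of a lookahead policy is correlated with the arrivals in its window, so Lemma 2 does not apply to it directly. We show that, on the rare event that matters, this level is close to $Z_t^\lambda$.

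Assume (D). Choose $\zeta>0$ such that $\min\Lambda-2\zeta$ and $\max\Lambda+2\zeta$ lie in $(\underline e,\overline e)$, and choose an integer $k_0>B/\zeta$. Let $G_t$ be the event that $E_{t-L+1},\ldots,E_t$ contain both

- $k_0$ consecutive arrivals below $\min\Lambda-2\zeta$, and
- $k_0$ consecutive arrivals above $\max\Lambda+2\zeta$.

Then $\mathbb P(G_t^c)\le e^{-cL}$, and $G_t$ is independent of $\mathbf E^t$. Let $N_t$ be the event that $G_t$ holds and that neither event in Lemma 3(b) occurs for any $\mathbf E^r$ with $t-L\le r\le t+1$. Note that $N_t\in\mathcal F_{t+w}$.

**Lemma 5.** For any bracket policy and any $\lambda\in\Lambda$, the following implications hold on $N_t$:

$$A_t\ge\lambda-2\varepsilon\ \Rightarrow\ B_t\le Z_t^\lambda+\eta,\qquad A_t\le\lambda+2\varepsilon\ \Rightarrow\ B_t\ge Z_t^\lambda-\eta .$$

**Proposition 3.** Under (D), the policy $\pi_\theta$ satisfies $\mathbb E\ell_t\sim I_w[q(1-q)+(\theta-q)^2]$, uniformly in $t>L$.

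*Proof of Theorem 3.* Lemma 3(b) identifies $\rho(B)$. Proposition 3 and (6) give the second relation in (13). Taking $\theta=q$ and using Proposition 2(c) gives the first. Laplace's method then gives (14). ∎

*Proof of Theorem 2.* The bound $\rho(B)<1$ is shown in Appendix C. Propositions 1 and 2(a) give (9), and a monotone function has at most countably many jumps. The two remaining cases follow from Proposition 2(b), and from Theorem 3 with Lemma 3(c). ∎

## VI. Explicit and Numerical Results

The simulations in [1] use uniform and exponential arrivals. Let $1/r_\lambda$ be the smallest positive root of the polynomial

$$z\mapsto\sum_{k\ge0}\frac{(-z)^k\,((B-k\lambda)^+)^k}{k!}.\tag{16}$$

**Proposition 4.** Relation (14) holds in both of the following cases.

(a) The arrivals are uniform on $[0,M]$ with $M\ge B$. Here $\lambda^*=5B/14$ and $\rho(B)=4B/(7M)$.

(b) The arrivals are exponential with any mean $M$. Here $\rho(B)=\max_\lambda r_\lambda e^{-\lambda/M}/M$.

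For arrivals uniform on $[0,B]$, every term in (14) is elementary. Take $B=1$ and $x=y-5/14\in[0,9/14]$. Put $v=(x-5/14)^+$ and $q_0=1669/3276$. At $\lambda^*$ we have $\sigma=14$ and

$$\varphi=1-\tfrac74v,\qquad\nu=\min\{1+\tfrac72x,\,2\},\qquad q=x+q_0-q_0v-\tfrac12v^2 .$$

Moreover, $\mu_{\lambda^*}((y,1])=q(\lambda^*,1+\lambda^*-y)$ for $\lambda^*\le y<1$. These formulas can be checked by substitution into the defining equations. Integration gives

$$\int_{(\lambda^*,1]}\varphi\,d\mu\approx0.640,\qquad\int\nu\,q(1-q)\approx0.152,\qquad\int\nu\,(1-q)\approx0.210 .$$

Rescaling to general $B$,

$$\Delta_w\sim C_0\,B^2\,\Big|\mathcal R''\Big(\frac{5B}{14}\Big)\Big|\;w^{-5/2}\Big(\frac47\Big)^w,\qquad C_0\approx0.13 .$$

The gap of the receding-horizon policy is asymptotically about $1.38$ times as large, at every signal-to-noise ratio.

## VII. Conclusion

We have identified the exponential rate at which lookahead closes the gap to offline power control. Under a density condition, we have also found the exact asymptotic gap and a simple policy that attains it, without solving the $(w+1)$-dimensional Bellman equation.

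The optimality statements are asymptotic in $w$ for fixed $B$. For a given finite $w$, the guarantee is (8). We do not know whether the exceptional battery sizes allowed by Theorem 2 actually occur. Fading channels and arrivals with memory are not covered.

## Appendix A: Proofs of Results in Section III

*Proof of Lemma 1.* It suffices to treat finite $n$, since the case $n=\infty$ follows by taking limits.

For (i), take $\lambda\in(x,b)$. The $\lambda$-walk has $y_0>\lambda$ and $y_1<B$, and it does not exit full by step $n$. Restarted from $y_1$, it does not exit full by step $n-1$. Hence $\lambda\ge a_{n-1}^-(y_1;\mathbf e')$. Let $\lambda\downarrow x$.

Part (ii) is trivial if $x=0$. Otherwise take $\lambda<x$ so close to $x$ that $y_1<B$. The walk does not exit dry by step $n$, so $\lambda\le a_{n-1}^+(y_1;\mathbf e')$. Let $\lambda\uparrow x$. ∎

The argument for (i) also shows that $a_n^+(b;\mathbf e)\le x<b$ implies $a_{n-1}^+(b';\mathbf e')\le x$. Thus the schedule $a_n^+,a_{n-1}^+,\ldots,a_0^+$ never overflows and ends empty. It raises the power only after emptying the battery, and lowers it only at a full battery. These are the optimality conditions for the finite-horizon offline problem [3], so $a_w^+$ is the receding-horizon action.

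*Proof of Theorem 1.* For $x\in J$, let $\hat a(x)=a(b-x+e_1;\mathbf e')$, which is nonincreasing in $x$. The function $\mathcal Q$ increases to the left of $J$. Inside $J$,

$$\mathcal Q'(x)=\mathcal R'(x)-\mathcal R'(\hat a(x)).$$

Lemma 1 with $n=\infty$, applied at the action $a$, gives

$$\hat a(x)\le a\ \text{ if }x>a,\qquad\hat a(x)\ge a\ \text{ if }x<a.\tag{17}$$

Hence $a$ maximizes $\mathcal Q$.

The function $b\mapsto\mathcal Q(a)-\mathcal H(b;\mathbf e)$ is Lipschitz, and its derivative is almost everywhere

$$\big(\mathcal R'(\hat a(a))-\mathcal R'(a)\big)(1-\partial_ba).$$

If $\hat a(a)\ne a$ at some $b$, the same strict inequality holds nearby. By Lemma 1, either $a=b$ throughout that neighborhood or $a=b+e_1-B$ throughout it. In both cases $\partial_ba=1$. The function is therefore constant, and its value at $b=0$ is $\mathcal G(\mathbf e)$. ∎

For $A_t\in J$, this proof also yields

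$$\ell_t=\int_a^{A_t}\big(\mathcal R'(\hat a(x))-\mathcal R'(x)\big)dx=\mathcal D(A_t,a)+\ell_t',\tag{18}$$

where $\ell_t'=\int_a^{A_t}(\mathcal R'(\hat a(x))-\mathcal R'(a))\,dx$ is nonnegative by (17).

*Proof of Proposition 1.* Any $x$ strictly between $a$ and $A_t$ is interior to the bracket, and hence to $J$. By Lemma 1,

$$x\text{ and }\hat a(x)\text{ both lie in the bracket of order }w-1\text{ at }(B_t-x+E_{t+1};\mathbf E^{t+1}).\tag{19}$$

By (4) and (18), $\ell_t\le\kappa_1\delta_tB/w$ and $\delta_t\le B/(w+1)$. If $\delta_t>0$, then some walk survives the window, an event of probability at most $p_w(B)$. ∎

## Appendix B: Proofs of Results in Section V-A

*Spectral facts.* Translation is continuous in $L^1$, and $f$ is bounded. Hence $K_\lambda$ is compact, has range in the uniformly continuous functions, and is norm-continuous in $\lambda\in[0,B]$.

If $\lambda\notin(\underline e,\overline e)$, the killed walk is monotone. Then $\|K_\lambda^n\|\le(B\|f\|_\infty)^n/n!$, so $\rho_\lambda=0$.

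If $\lambda\in(\underline e,\overline e)$, the step density is positive almost everywhere near zero. Some power of $K_\lambda$ therefore has a continuous positive kernel on $[\lambda,B]^2$. By Jentzsch's theorem [15], $\rho_\lambda$ is a positive, algebraically simple eigenvalue with a positive eigenfunction, and all other eigenvalues have smaller modulus. The walk can exit on either side, so $\rho_\lambda<1$ and $0<q<1$ for $\lambda<y<B$.

The substitution $y\mapsto\lambda+B-y$ shows that

$$\int_\lambda^B\nu_\lambda(y)f(y'-y+\lambda)\,dy=\rho_\lambda\nu_\lambda(y'),\qquad y'\in\mathbb R.\tag{20}$$

The product $\nu_\lambda\varphi_\lambda$ equals 1 at both $\lambda$ and $B$.

Under norm perturbations, the spectrum is upper semicontinuous, and an isolated simple eigenvalue and its projection are continuous [16]. Hence $\rho_\lambda$ is continuous on $[0,B]$, and $\varphi_\lambda$ is continuous in the supremum norm on $\Lambda$. By compactness there is $\vartheta_0<1$ such that, uniformly on $\Lambda$,

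$$\|(K_\lambda/\rho_\lambda)^jh\|\le C\vartheta_0^j\|h\|\quad\text{whenever }\langle h\rangle_\lambda=0.\tag{21}$$

Finally, $q(\lambda,\cdot)$ is obtained by applying $(\mathrm{Id}-K_\lambda)^{-1}$ to $y\mapsto\mathbb P\{E=B\}+\int_{B+\lambda-y}^\infty f$. It is therefore continuous on $\mathcal T$.

*Proof of Lemma 2.* Drop the subscript $\lambda$ and put $\eta_0=w^{-2/3}$. Let $T_k$ be the operator (10) with limits $\lambda+\alpha_k$ and $B+\beta_k$. Then $U_k=(T_k-K)/\rho$ has norm $O(\eta_0)$. The expectation in the lemma equals $\rho^nv_0(y)$, where $v_n=g$ and $v_{k-1}=T_kv_k/\rho$.

Write $v_k=\chi_k(\varphi+h_k)$ with $\langle h_k\rangle=0$, and let $Pv=\langle v\rangle\varphi$. Then $\chi_n=\langle g\rangle$, and

$$\frac{\chi_{k-1}}{\chi_k}=1+\langle U_k(\varphi+h_k)\rangle,\qquad h_{k-1}=\frac{\chi_k}{\chi_{k-1}}\Big(\frac{Kh_k}\rho+(\mathrm{Id}-P)U_k(\varphi+h_k)\Big).$$

On the subspace $\langle h\rangle=0$, use the norm $|h|=\sup_j\vartheta_0^{-j}\|(K/\rho)^jh\|$. By (21) it is equivalent to the supremum norm, and $K/\rho$ contracts it by the factor $\vartheta_0$.

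Fix $\vartheta\in(\vartheta_0,1)$. For large $w$, backward induction shows that $|h_k|$ stays bounded and that $|h_{k-1}|\le\vartheta|h_k|+C\eta_0$. Thus $h_k=O(\vartheta^{n-k}+\eta_0)$, and

$$\ln(\chi_0/\chi_n)=\sum_k\langle U_k\varphi\rangle+O(\eta_0+n\eta_0^2).$$

The error term is $o(1)$. By (20),

$$\langle U_k\varphi\rangle=m\Big(\int_B^{B+\beta_k}-\int_\lambda^{\lambda+\alpha_k}\Big)\nu\varphi=m(\beta_k-\alpha_k)+o(|\alpha_k|+|\beta_k|).\qquad∎$$

*Proof of Lemma 3.* (a) For $\lambda\in\Lambda$, apply Lemma 2 and use $w\eta\to0$. Outside the interior of $\Lambda$, compactness and norm continuity give $n_0$ and $\bar\rho<\rho_*$ with $\sup_\lambda\|K_\lambda^{n_0}\|<\bar\rho^{\,n_0}$. This inequality persists under perturbations of norm $O(\eta)$.

(b) Round $b$ and $\lambda$ to a grid of mesh at most $w^{-3}$ that contains the endpoints of $\Lambda$. There are $O(w^6)$ grid pairs, and rounding moves a walk by $O(w^{-2})$ during the window. A union bound using (a) gives the bound on $p_w$ and handles the first event. Since $p_n\ge K_\lambda^n1(y)$ for $y\in(\lambda,B)$, we also obtain $\rho(B)=\rho_*$.

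A bracket wider than $\varepsilon$ contains in its interior a grid point $\lambda$ together with $\lambda+\varepsilon/2$. We may assume that $\lambda\in\Lambda$. After rounding $b$, the $\lambda$-walk obeys the constraints of Lemma 2 with

$$\alpha_k=(k+1)\varepsilon/2-\eta,\qquad\beta_k=\eta .$$

Here $\sum_k\alpha_k\sim L/4$, so the probability is at most $Ce^{-cL}\rho_*^w$. This remains negligible after the union bound.

(c) Let $\zeta$ and $k_0$ be as in Section V-C. A run of $k_0$ arrivals above $\max\Lambda+2\zeta$ brings $Z^\lambda$ to $B$ from any state, simultaneously for all $\lambda\le\max\Lambda+\zeta$. Hence, for $\lambda\in\Lambda$, the law $\mu_\lambda$ is unique and $\mu_\lambda(\{B\})\ge c$. Also, the law of $Z_t^\lambda$ is within $e^{-cL}$ of $\mu_\lambda$ in total variation. Both laws have density at most $\|f\|_\infty$ on $[0,B)$.

For $\lambda\le\lambda'\le\max\Lambda+\zeta$, at a time $j$ slots after such a run,

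$$0\le Z^\lambda-Z^{\lambda'}\le j(\lambda'-\lambda).\tag{22}$$

Thus $\mu_\lambda$ is weakly continuous in $\lambda$, and $c_\lambda[g]$ is continuous and positive.

Let $\lambda^*$ be any maximizer. By Lemma 2, the $\lambda^*$-walk from $B$ stays in $(\lambda^*+\eta,B-\eta)$ at steps $1,\ldots,w$ with probability at least $c\rho_*^w$. On this event, every $\lambda$ within $w^{-3}$ of $\lambda^*$ survives. Part (a) then gives $\rho_\lambda^w\ge c\rho_*^w$ for these $\lambda$, so $I_w[g]\ge cw^{-5}\rho_*^w$.

Finally, $Z_t^\lambda$ is independent of $\mathbf E^t$. Apply Lemma 2 with $\alpha_k=(k+1)s/w^2\mp\eta$ and $\beta_k=\pm\eta$. The constraint at $k=0$ reads $Z_t^\lambda>\lambda+O(\eta)$. Uniformly in $\lambda\in\Lambda$ and $s\le L$,

$$\mathbb E[g(\lambda,z_w);\mathcal S^\pm]=(1+o(1))\,\rho_\lambda^w\,m_\lambda e^{-(m_\lambda+o(1))s/2}\int_{(\lambda,B]}\varphi_\lambda\,d\mu_\lambda\int_\lambda^B\nu_\lambda g .$$

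Since $\int_0^\infty me^{-ms/2}ds=2$, relation (15) follows. ∎

## Appendix C: Proofs of Results in Section V-B

*Proof of Lemma 4.* Lemma 1 with $n=\infty$ gives

$$A_{t+1}^*>A_t^*\ \Rightarrow\ A_t^*=B_t^*,\qquad A_{t+1}^*<A_t^*\ \Rightarrow\ B_{t+1}^*=B.\tag{23}$$

(a) Put $P_t=\mathcal R'(A_t^*)>0$, $d_t=B_t-B_t^*$ and $\bar d_t=d_t-(A_t-A_t^*)$. The offline policy never overflows, so $d_{t+1}\le\bar d_t$. By (23), $\bar d_t\ge0$ if $P_{t+1}<P_t$, and $d_{t+1}\le0$ if $P_{t+1}>P_t$. In every case $P_{t+1}d_{t+1}\le P_t\bar d_t$. Therefore

$$\sum_{t\le T}\big(\mathcal R(A_t)-\mathcal R(A_t^*)+\mathcal D(A_t,A_t^*)\big)=\sum_{t\le T}P_t(d_t-\bar d_t)\le\mathcal R'(0)B .$$

Take expectations and divide by $T$.

(b) We claim that $A_t^*>\lambda$ implies $B_t^*\le Z_t^\lambda$, and that $A_t^*<\lambda$ implies $B_t^*\ge Z_t^\lambda$. Both claims hold at $t=1$. We proceed by induction.

Suppose that $A_{t+1}^*>\lambda$. If $A_t^*<A_{t+1}^*$, then (23) gives $B_{t+1}^*=E_{t+1}\le Z_{t+1}^\lambda$. Otherwise $A_t^*>\lambda$, so $B_t^*-A_t^*\le(Z_t^\lambda-\lambda)^+$, with the same conclusion.

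Suppose that $A_{t+1}^*<\lambda$. If $A_t^*>A_{t+1}^*$, then $B_{t+1}^*=B$. Otherwise $A_t^*<\lambda$, so $B_t^*-A_t^*\ge(Z_t^\lambda-\lambda)^+$. In both cases $B_{t+1}^*\ge Z_{t+1}^\lambda$.

Since $a$ is nondecreasing in $b$, the inequality $A_t^*>\lambda$ now gives $a(Z_t^\lambda;\mathbf E^t)>\lambda$. The walk therefore exits full. The other case is symmetric. ∎

*Proof of Proposition 2(a) and of $\rho(B)<1$.* Let $e_0$ be the midpoint between the essential infimum and supremum of the clipped arrival. Call an arrival *low* if it is at most $e_0-2\zeta$, and *high* if it is at least $e_0+2\zeta$. In this proof, $\zeta>0$ is small enough that both have positive probability, and $k_0>B/\zeta$ is an integer.

A run of $k_0$ low arrivals excludes every $\lambda\ge e_0$ in (7). A run of $k_0$ high arrivals excludes every $\lambda\le e_0$. Hence $p_{2k_0}(B)<1$ and $\rho(B)<1$.

Fix $B'<B$ with $\rho'=\rho(B')>0$, and take $\zeta\le(B-B')/4$. By Lemma 4(a), it suffices to show that for all large $t$,

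$$\mathbb E\operatorname{Var}(A_t^*\mid\mathcal F_{t+w})\ge(\rho'-o(1))^w.\tag{24}$$

*Step 1: blocks with a margin.* Consider a block of $k$ arrivals with mean $\hat\lambda$. Its *centered sums* are $s_j-j\hat\lambda$ for $0\le j\le k$. Its *span* is $\hat\lambda$ plus the range of these sums. Let $\xi_k$ be the probability that the span is at most $B-2\zeta$.

On the event defining $p_N(B')$, cover the values $S_j-j\lambda$ by $M=\lceil B/\zeta\rceil$ cells of width $\zeta$. Starting at time 0, cut off the block that ends at the last visit to the current cell. Skip one step and repeat. No cell is used twice, so this produces at most $M$ blocks, of total length at least $N-M$.

Each block starts and ends in one cell. Centering it changes the drift and the range by at most $\zeta$ each, so its span is at most $B'+2\zeta\le B-2\zeta$. Put $\xi=\max_{\sqrt N\le k\le N}\xi_k^{1/k}$. A union bound over the cut points gives

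$$\rho'^N\le p_N(B')\le M(N+1)^M\,\xi^{\,N-M-M\sqrt N}.$$

Take $N=\lfloor\sqrt w\rfloor$. There is then $k\in[\sqrt N,N]$ with $\xi_k\ge(\rho'-o(1))^k$.

*Step 2: nearly identical blocks.* Cyclic rotation preserves the law, the mean and the span of a block. As in [17], some rotation makes all centered sums nonnegative, and some rotation makes them all nonpositive.

By the pigeonhole principle, there are numbers $\lambda,h$ and a family $\mathcal L$ of blocks of length $k$ with the following properties.

- The means are within $w^{-4}$ of $\lambda$, and the ranges are within $w^{-4}$ of $h$.
- The margin $v=B-\lambda-h$ lies in $[2\zeta,B]$.
- Either $\lambda\ge e_0$ and all centered sums are nonnegative, or $\lambda<e_0$ and all are nonpositive.
- $\mathbb P(\mathcal L)\ge\xi_kw^{-O(1)}\ge(\rho'-o(1))^k$.

*Step 3: two futures.* Put

$$n=\Big\lceil\frac{w+1}k\Big\rceil,\qquad u_1=\frac v{(n+1)k},\qquad u_2=\frac v{(n+2)k}.$$

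Shift time so that $n$ consecutive blocks from $\mathcal L$ begin in slot 1, and write $W_j=S_j-j\lambda$. Over the first $n+4$ such blocks, $W_j$ agrees with the centered sum of the current block up to $O(w^{-3})$. Below, $u\in\{u_1,u_2\}$, so $u$ is of order $1/w$.

Suppose that $\lambda\ge e_0$, and let $k_0$ low arrivals precede the blocks. Then $Z_1^{\lambda-u}=E_1$, and the $(\lambda-u)$-walk from this state has level $\lambda+W_j+(j-1)u$ in slot $j$. It cannot exit dry during the blocks. It exits full when

$$W_j+(j-1)u\ge h+v .$$

For $u=u_1$, this does not happen in the first $n$ blocks. If $k_0$ low arrivals follow, the walk exits dry, and Lemma 4(b) gives $A_1^*\le\lambda-u_1$. If instead four more blocks from $\mathcal L$ follow, the walk with $u=u_2$ exits full by the peak of the last block. Then $A_1^*\ge\lambda-u_2$.

Suppose that $\lambda<e_0$, and let $k_0$ high arrivals precede the blocks. Then $Z_0^{\lambda+u}=B$, and the $(\lambda+u)$-walk has level $B+W_j-ju$. It cannot exit full during the blocks. It exits dry when

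$$-W_j+(j+1)u\ge h+v .$$

For $u=u_1$, this does not happen in the first $n$ blocks. If $k_0$ high arrivals follow, then $A_0^*\ge\lambda+u_1$. If four more blocks follow, then $A_0^*\le\lambda+u_2$.

In both cases the two futures differ only beyond the window. Conditioning on all arrivals up to slot $nk$ can only decrease the expected conditional variance. Hence

$$\mathbb E\operatorname{Var}(A_t^*\mid\mathcal F_{t+w})\ge c\,\mathbb P(\mathcal L)^{n+4}(u_1-u_2)^2 .$$

Since $(n+4)k=w+o(w)$ and $u_1-u_2\ge cw^{-2}$, this proves (24). ∎

*Proof of Proposition 2(b).* Let $\xi_k^\circ$ be the probability that a block of length $k$ has span less than $B$. On the event defining $p_N(B)$, let $F$ be the greatest convex minorant of $(S_j)_{j\le N}$. It lies above the line $j\lambda+\min_i(S_i-i\lambda)$. The block belonging to a face of $F$ has span $\max_j(S_j-F_{j-1})$, where $j$ ranges over that block. By (7), this is less than $B$.

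Distinct faces have distinct means. For fixed $K$, blocks of length at most $K$ have finitely many possible means. Hence only $O_K(1)$ faces are that short, and there are at most $N/K+O_K(1)$ faces in total. A union bound over the cut points, followed by $N\to\infty$ and $K\to\infty$, gives

$$\rho(B)\le\limsup_k(\xi_k^\circ)^{1/k}.$$

Conversely, suppose there are $d$ arrival values. Rotation and the pigeonhole principle give a family of blocks with span less than $B$, a common mean, nonnegative centered sums, and probability at least $\xi_k^\circ/(k+1)^{d+1}$. Every concatenation of these blocks has span at most the largest span in this finite family, which is less than $B$. Hence $\rho(B-)^k\ge\xi_k^\circ/(k+1)^{d+1}$. Let $k\to\infty$. ∎

*Proof of Proposition 2(c).* Write $\mathcal F=\mathcal F_{t+w}$. Suppose that two continuations of the window give offline actions $a<a'$. By Lemma 4(b), any $\lambda<\lambda'$ in $(a,a')$ survive the window from $Z_t^\lambda$ and $Z_t^{\lambda'}$, respectively. Since $Z_t^\lambda\ge Z_t^{\lambda'}$, this forces $w(\lambda'-\lambda)\le B$.

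Thus, given $\mathcal F$, the action $A_t^*$ lies in an interval of length at most $B/w$. Projecting $A_t$ onto this interval does not increase $\mathcal D(A_t,A_t^*)$. On this interval, $\kappa$ is constant up to a uniform factor $1+o(1)$. We now use the identity

$$\tfrac12\operatorname{Var}X=\iint_{\lambda<\lambda'}\mathbb P(X\le\lambda)\,\mathbb P(X\ge\lambda')\,d\lambda\,d\lambda'.$$

For every policy with window $w$, it gives

$$\mathbb E\,\mathcal D(A_t,A_t^*)\ge(1-o(1))\iint_{\lambda<\lambda'}\kappa(\lambda)\,\mathbb E\big[\mathbb P(A_t^*\le\lambda\mid\mathcal F)\,\mathbb P(A_t^*\ge\lambda'\mid\mathcal F)\big]\,d\lambda\,d\lambda'.$$

Restrict the integral to $\lambda\in\Lambda$ and $\lambda'=\lambda+s/w^2$ with $s\le L$. On $G_t$, (22) gives $Z_t^\lambda-Z_t^{\lambda'}\le L\varepsilon\le\eta$. Hence, on $G_t\cap\mathcal S^-(\lambda,s)$, both walks survive and their endpoints differ by $o(1)$. By Lemma 4(b), the product of conditional probabilities is then at least

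$$q(\lambda,z_w)\big(1-q(\lambda,z_w)\big)-o(1).$$

The probability of $G_t^c\cap\mathcal S^-(\lambda,s)$ is at most $Ce^{-cL}\rho_*^w$, which is negligible. Apply (15) with $g=q(1-q)$, and with $g=1$ for the error term. Lemma 4(a) completes the proof. ∎

## Appendix D: Proofs of Results in Section V-C

*Proof of Lemma 5.* On $N_t$, the relevant brackets of order $w-1$ have width at most $\varepsilon$. For $t-L\le r<t$, Lemma 1 therefore gives

$$A_r<B_r\ \Rightarrow\ A_r\ge A_{r+1}-\varepsilon,\qquad B_{r+1}<B\ \Rightarrow\ A_r\le A_{r+1}+\varepsilon .$$

Put $\varepsilon'=(L+2)\varepsilon$, and note that $L\varepsilon'\le\eta$ for large $w$.

Suppose that $A_t\ge\lambda-2\varepsilon$. Going backward from $t$, we have $A_r\ge\lambda-\varepsilon'$ until we meet a slot $r_0$ with $A_{r_0}=B_{r_0}$. Such a slot exists in $[t-L,t-1]$, since otherwise the run of small arrivals in $G_t$ would lower the battery by more than $B$.

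Now $B_{r_0+1}=E_{r_0+1}\le Z_{r_0+1}^\lambda$. In each later slot before $t$, the quantity $(B_r-Z_r^\lambda)^+$ grows by at most $\varepsilon'$. Hence $B_t\le Z_t^\lambda+\eta$.

Suppose that $A_t\le\lambda+2\varepsilon$. Going backward, we have $A_r\le\lambda+\varepsilon'$ until we meet a slot $r_0$ with $B_{r_0+1}=B\ge Z_{r_0+1}^\lambda$. The run of large arrivals in $G_t$ guarantees such a slot. Afterward, $(Z_r^\lambda-B_r)^+$ grows by at most $\varepsilon'$ per slot. Hence $B_t\ge Z_t^\lambda-\eta$. ∎

*Proof of Proposition 3.* The loss $\ell_t$ is bounded, and it vanishes unless $\mathbf E^t$ satisfies the event in (7) with $n=w$. Hence $\mathbb E[\ell_t;G_t^c]\le Ce^{-cL}p_w$. By Lemma 3(b), $\mathbb E[\ell_t;N_t^c]$ is negligible. By Lemma 3(a) and (b), so is $\mathbb P(\mathcal S^\pm\cap N_t^c)$. It remains to treat the two terms of (18) on $N_t$. Here $a=a(B_t;\mathbf E^t)$.

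*Step 1: the conditional value of $\mathcal D(A_t,a)$.* Let $y_w(x)$ be the endpoint of the $x$-walk from $B_t$. For $x$ inside the bracket,

$$\mathbb P(a>x\mid\mathcal F_{t+w})\le q(x,y_w(x))\le\mathbb P(a\ge x\mid\mathcal F_{t+w}).$$

On $N_t$, the endpoint $y_w(x)$ varies by at most $w\varepsilon=o(1)$ across the bracket. Thus $q$, $\theta$ and $\kappa$ are constant across it, up to $o(1)$. Integrating the two conditional tails of $a$ around $A_t$ gives

$$\mathbb E[\mathcal D(A_t,a)\mid\mathcal F_{t+w}]=\frac{\delta_t^2}2\big(\kappa(\lambda)\psi(\lambda,y_w(\lambda))+o(1)\big)\tag{25}$$

for every $\lambda$ inside the bracket, where

$$\psi=(1-\theta)^2q+\theta^2(1-q)=q(1-q)+(\theta-q)^2 .$$

*Step 2: averaging.* Let $\mathcal S(\lambda,s)$ be the event that both $\lambda$ and $\lambda+s/w^2$ survive $w$ steps from $B_t$. Then

$$\frac{\delta_t^2}2=\frac1{w^2}\iint_{s>0}1_{\mathcal S(\lambda,s)}\,ds\,d\lambda .$$

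On $N_t$, this event requires $\lambda\in\Lambda$ and $s\le L$. For such $(\lambda,s)$, we claim that

$$N_t\cap\mathcal S^-(\lambda,s)\subset N_t\cap\mathcal S(\lambda,s)\subset\mathcal S^+(\lambda,s).\tag{26}$$

On $N_t\cap\mathcal S$, we have $|A_t-\lambda|\le\varepsilon$. Lemma 5 gives $|B_t-Z_t^\lambda|\le\eta$. This proves the second inclusion, and also that $|y_w(\lambda)-z_w|\le\eta$.

On $N_t\cap\mathcal S^-$, the power $\lambda$ survives from every $b\in[0,B]$ within $\eta$ of $Z_t^\lambda$. If $A_t>\lambda+\varepsilon$, then Lemma 5 and monotonicity give

$$A_t\le a_w^+(\min\{Z_t^\lambda+\eta,B\};\mathbf E^t)\le\lambda+\varepsilon,$$

a contradiction. Likewise, $A_t<\lambda-\varepsilon$ would give $A_t\ge a_w^-(Z_t^\lambda-\eta;\mathbf E^t)\ge\lambda-\varepsilon$. Hence $|A_t-\lambda|\le\varepsilon$. Lemma 5 now gives $|B_t-Z_t^\lambda|\le\eta$, which proves the first inclusion.

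Combining (25), (26) and (15), we obtain $\mathbb E[\mathcal D(A_t,a);N_t]\sim I_w[\psi]$.

*Step 3: the remainder $\ell_t'$.* Call $\lambda$ *critical* if it lies strictly between $a$ and $\hat a(x)$ for some $x$ strictly between $a$ and $A_t$. On $N_t$,

$$0\le\ell_t'\le\kappa_1\varepsilon\int1\{\lambda\text{ is critical}\}\,d\lambda.\tag{27}$$

Fix such a pair $(\lambda,x)$ and put $b'=B_t-x+E_{t+1}<B$. By (17), $\lambda$ lies strictly between $x$ and $\hat a(x)$. By (19), it survives $w-1$ steps from $(b';\mathbf E^{t+1})$. On $N_t$, it follows that $\lambda\in\Lambda$, $|\lambda-x|\le\varepsilon$ and $|A_t-\lambda|\le2\varepsilon$. Lemma 5 gives $|B_t-Z_t^\lambda|\le\eta$.

Thus the $\lambda$-walk from $B_t$ and the $\lambda$-walk started one step later from $b'$ both stay within $2\eta$ of $z$. We also have $E_{t+1}<B$, because $\delta_t>0$. Hence $z$ satisfies the event of Lemma 3(a) with $n=w$.

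Since $\lambda$ separates $a$ from $\hat a(x)$, these two walks exit on opposite sides. This forces $z$ to *graze* the boundary in one of the following ways:

- $|z_0-\lambda|\le2\eta$ (grazing at step 0);
- $z_0>\lambda+2\eta$, and at the first $k\ge1$ with $z_k\notin(\lambda+2\eta,B-2\eta)$, the point $z_k$ is within $2\eta$ of $\lambda$ or $B$ (grazing at step $k$).

Indeed, $z_0\ge\lambda-2\eta$ because $B_t\ge A_t$. If neither alternative held, both walks would exit at step $k$ on the same side.

Grazing at step 0 has probability $O(\eta)$. For grazing at step $k\ge1$, the arrival $E_{t+k}$ must lie in a subset of $[0,B)$ of length at most $8\eta$. The value $B$ is excluded because $z_{k-1}>\lambda+2\eta$. The conditional probability is therefore $O(\eta)$.

For $k\le w$, apply Lemma 3(a) before and after step $k$. This bounds the joint probability of grazing at step $k$ and of the event in Lemma 3(a) by $C\eta\rho_\lambda^w$. For $k>w$, (21) gives the bound $C\eta\rho_\lambda^{k-1}$. Summing over $k$,

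$$\mathbb P(N_t,\ \lambda\text{ is critical})\le Cw\eta\,\rho_\lambda^w .$$

By (27),

$$\mathbb E[\ell_t';N_t]\le\frac{CL}{\sqrt w}\cdot\frac1{w^2}\int_\Lambda\rho_\lambda^w\,d\lambda=o(I_w[\psi]).\qquad∎$$

## Appendix E: Proof of the Result in Section VI

*Proof of Proposition 4.* In the coordinate $x=y-\lambda\in[0,B-\lambda]$, consider the operator

$$g\mapsto\int_{(x-\lambda)^+}^{B-\lambda}g .$$

In case (a), $K_\lambda$ is $1/M$ times this operator. In case (b), conjugation by $e^{x/M}$ turns $K_\lambda$ into $e^{-\lambda/M}/M$ times this operator.

An eigenfunction with eigenvalue $1/z$ is a multiple of the solution of $\phi(x)=1-z\int_0^{(x-\lambda)^+}\phi$, namely

$$\phi(x)=\sum_{k\ge0}\frac{(-z)^k((x-k\lambda)^+)^k}{k!}.$$

The eigenvalue condition is $\phi(B)=0$. The spectral radius is therefore $r_\lambda$. At $z=1/r_\lambda$, termwise integration gives

$$\partial_z\phi(B)=-\int_0^{B-\lambda}\phi(v)\,\phi(B-\lambda-v)\,dv<0 .$$

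The polynomial (16) is twice continuously differentiable in $\lambda\in(0,B/2)$. By the implicit function theorem, so is $r_\lambda$.

Next, $r_\lambda=\lim_nV_n(\lambda)^{1/n}$, where $V_n(\lambda)$ is the volume of

$$\{\mathbf x\in[0,B-\lambda]^n:\ x_k\ge x_{k-1}-\lambda\ \ (2\le k\le n)\}.$$

These sets are parallel sections of a convex body. By the Brunn–Minkowski inequality [18], $V_n^{1/n}$ is concave in $\lambda$. Hence $r_\lambda$ is concave.

For $B=1$ and $1/3\le\lambda\le1/2$, the polynomial (16) is quadratic, and

$$r_\lambda=\tfrac12\Big(1-\lambda+\sqrt{-1+6\lambda-7\lambda^2}\Big).$$

At $\lambda=5/14$ we have $r=4/7$, $r'=0$ and $r''=-8$. By concavity, this is the unique global maximum. Scaling by $B$ proves (a).

In case (b), the function $\ln r_\lambda-\lambda/M$ is concave and is maximized in $(0,5B/14)$. At a maximizer, $r'/r=1/M$, so the second derivative is

$$\frac{r''}r-\frac1{M^2}<0 .$$

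The maximizer is therefore unique and nondegenerate. ∎

## References

[1] A. Zibaeenejad, S. Yang, and J. Chen, "On optimal power control for energy harvesting communications with lookahead," arXiv:2103.13797, 2021.

[2] J. Yang and S. Ulukus, "Optimal packet scheduling in an energy harvesting communication system," *IEEE Trans. Commun.*, vol. 60, 2012.

[3] K. Tutuncuoglu and A. Yener, "Optimum transmission policies for battery limited energy harvesting nodes," *IEEE Trans. Wireless Commun.*, vol. 11, 2012.

[4] D. Shaviv and A. Özgür, "Universally near optimal online power control for energy harvesting nodes," *IEEE J. Sel. Areas Commun.*, vol. 34, 2016.

[5] S. Yang and J. Chen, "A maximin optimal online power control policy for energy harvesting communications," *IEEE Trans. Wireless Commun.*, vol. 19, 2020.

[6] H. Wu, S. Yang, H. Gao, D. Wang, J. Chen, and G. Yu, "Clipped affine policy: Low-complexity near-optimal online power control for energy harvesting communications over fading channels," arXiv:2601.07622, 2026.

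[7] J. Cruise, L. Flatley, R. Gibbens, and S. Zachary, "Control of energy storage with market impact: Lagrangian approach and horizons," *Oper. Res.*, vol. 67, 2019.

[8] E. Prat, R. M. Lusby, J. M. Morales, S. Pineda, and P. Pinson, "How long is long enough? Finite-horizon approximation of energy storage scheduling problems," arXiv:2411.17463, 2024.

[9] C. Yu, G. Shi, S.-J. Chung, Y. Yue, and A. Wierman, "The power of predictions in online control," in *Proc. NeurIPS*, 2020.

[10] D. Christou, J. Chen, N. Sharma, A. Akella, S. Chawla, and S. Shakkottai, "Online batching with lookahead: Adversarial limits and stochastic gains," arXiv:2610.16013, 2026.

[11] A. Vera and S. Banerjee, "The Bayesian prophet: A low-regret framework for online decision making," *Manage. Sci.*, vol. 67, 2021.

[12] R. L. Bray, "Logarithmic regret in multisecretary and online linear programs with continuous valuations," *Oper. Res.*, 2025.

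[13] J. Anunrojwong, A. Kumar, and R. Kumar, "Trading with the STARS: Algorithm design & spectrum of fundamental limits for trading with storage," arXiv:2610.07285, 2026.

[14] M. Lifshits and A. Podchishchailov, "Asymptotic distribution of the derivative of the taut string accompanying Wiener process," arXiv:2411.04690, 2024.

[15] H. H. Schaefer, *Banach Lattices and Positive Operators*. Springer, 1974.

[16] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed. Springer, 1976.

[17] F. Spitzer, "A combinatorial lemma and its application to probability theory," *Trans. Amer. Math. Soc.*, vol. 82, 1956.

[18] R. J. Gardner, "The Brunn–Minkowski inequality," *Bull. Amer. Math. Soc.*, vol. 39, 2002.
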